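\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\tuple}[1]{\langle #1\rangle}
\newcommand{\EL}{{\sf EL}}
\newcommand{\MP}{{\sf MP}}

\title{Energy Parity Games Reduce to Energy Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In an energy parity game, two players move a token on a finite weighted graph,
and player~1 must satisfy a parity condition while keeping the accumulated
weight above a fixed bound. Chatterjee and Doyen proved that deciding whether
some finite initial credit lets player~1 win is in NP~$\cap$~coNP, for binary
weights and any number of priorities. We give a short proof of this theorem, by
a polynomial-time many-one reduction to ordinary energy games. The proof needs
no attractors and no induction on the game, and the only result about games that
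it imports is the memoryless determinacy of energy games. The same construction
shows that (a)~the problem is in UP~$\cap$~coUP; (b)~player~1 needs to remember
only a capped energy level; and (c)~the threshold problems for mean-payoff
parity games and for mean-payoff games are polynomially equivalent.
\end{abstract}

\section{Introduction}

Games on graphs model a controller (player~1) that interacts forever with its
environment (player~2). A parity condition expresses what the controller has to
do, and an energy condition expresses that it must do so without exhausting a
resource. Energy parity games impose both conditions. Their \emph{initial credit
problem} asks whether player~1 can win with some finite initial supply of the
resource.

The main theorem of Chatterjee and Doyen~\cite{CD12} places this problem in
NP~$\cap$~coNP. The difficulty is that player~1 may need exponential memory, so
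a winning strategy cannot simply be guessed. Their NP certificate is a recursive
decomposition of the game into attractors and subgames, with energy strategies
attached to the pieces. Their coNP bound is a separate argument: an induction
shows that player~2 needs no memory, and one-player games are then solved in
polynomial time.

In this paper, both bounds come from one construction. We stack copies of the
game graph in layers. Inside a layer, player~1 is tested on energy. Player~2 may
move up at will, but he can come down only by a \emph{reset}, which tests the
current priority. Suitable weights make this an ordinary energy game. To win the
original game, player~1 follows a memoryless strategy of the layered game and
lets her current energy select the layer. For a game with $n$ states, edge set
$E$, $d$ distinct priorities, and integer weights of absolute value at most
$W \geq 1$, the results are as follows.

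\begin{enumerate}
\item \emph{Reduction and computational complexity.}
The initial credit problem reduces in polynomial time to a single energy game
with at most $(2d+1)n$ states. It is therefore in NP~$\cap$~coNP, and even in
UP~$\cap$~coUP (Theorems~\ref{thm:reduction} and~\ref{thm:complexity}). The
whole argument for NP~$\cap$~coNP is Section~\ref{sec:reduction} and one
paragraph of Section~\ref{sec:complexity}.

\item \emph{Strategy complexity.}
The same proof gives player~1 a strategy with initial credit $(n-1)W$ and
memory $d(n-1)W+1 \leq ndW$, where the memory is updated on reading edges.
A short standard argument then gives memoryless strategies for player~2
(Theorem~\ref{thm:strategy}).

\item \emph{Algorithm.}
One run of a known algorithm for energy games recovers the bound
$O(\abs{E}\cdot d\cdot n^{d+2}\cdot W)$ of~\cite{CD12}
(Theorem~\ref{thm:algorithm}).

\item \emph{Mean-payoff parity games.}
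We reprove the reduction of~\cite{CD12} from mean-payoff parity games to energy
parity games. It follows that adding a parity condition does not change the
complexity of the threshold problem for mean-payoff games, up to polynomial-time
reductions (Theorem~\ref{thm:mpp} and Corollary~\ref{cor:equiv}).
\end{enumerate}
We do not revisit the lower bound on memory in~\cite{CD12}, or the results there
on the exact minimum initial credit.

\smallskip\noindent\emph{Relation to earlier work.}
Later treatments of these games and of mean-payoff parity games~\cite{CHJ05}
keep the attractor recursion. This is the case for Bouyer et al.~\cite{BMOU11}
and for the strategy decompositions of Daviaud, Jurdzi\'nski and
Lazi\'c~\cite{DJL18}. A recent preprint~\cite{OAIb} uses such a recursion to
solve mean-payoff parity games with quasi-polynomially many mean-payoff queries.
We know of no earlier polynomial reduction.

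Several ingredients are borrowed. The closest construction is that of Colcombet,
Jurdzi\'nski, Lazi\'c and Schmitz~\cite{CJLS17}, in which player~2 chooses the
linear test applied to the weights. It reduces multi-dimensional energy parity
games to mean-payoff games whose size is exponential in the number of
priorities. Our layers and resets resemble a single register in Lehtinen's
register games~\cite{Leh18}. Encoding priorities by geometrically growing
weights is classical~\cite{Jur98}. Using such weights to break ties among cycles
of energy zero is from~\cite{CD12}, as is the idea of saving energy before
pursuing the parity condition. That a capped energy level can serve as the
memory was shown by Amram et al.~\cite{AMPR20}, and we claim no novelty for the
memory bound.

\section{Definitions}\label{sec:def}

\noindent{\bf Game graphs.}
A \emph{game graph} $G=\tuple{Q,E}$ is a finite directed graph without dead ends
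in which each state is owned by player~1 or player~2. An \emph{energy parity
game} $\tuple{G,p,w}$ adds priorities $p:Q\to\mathbb{N}$ and weights
$w:E\to\mathbb{Z}$, both written in binary. Let $n=\abs{Q}$, and let $W$ be the
maximum of $1$ and the absolute values of the weights. Let $p_0<\dots<p_{d-1}$
be the priorities that occur, so $d\leq n$. The \emph{rank} $r(q)$ of a state is
the index $j$ such that $p(q)=p_j$. We put $s_j=+1$ if $p_j$ is even, and
$s_j=-1$ if it is odd.

\smallskip\noindent{\bf Plays and strategies.}
A \emph{play} is an infinite path $\rho$, and $\rho(t)$ is its prefix with $t$
edges. A \emph{strategy} of a player selects an outgoing edge after each finite
path that ends in a state of that player. Its \emph{outcomes} are the plays that
respect these selections. It has \emph{memory} $m$ if the selection depends only
on the current state and on a variable with $m$ values, which is updated from
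each edge taken.\footnote{The count in~\cite{CD12} also lets the memory follow
the weights of the edges taken. If updates may read states only, then one stores
the previous state as well, which costs a factor~$n$.} It is \emph{memoryless}
if $m=1$. For a memoryless strategy $\sigma$, the graph $G_\sigma$ keeps only
the selected edge at each state of the player who uses~$\sigma$.

\smallskip\noindent{\bf Objectives.}
The \emph{energy level} $\EL(\gamma)$ of a finite path is the sum of its
weights~$w$. A play satisfies the \emph{parity condition} if the least priority
that it visits infinitely often is even. It satisfies the \emph{energy condition
with credit $c$} if $c+\EL(\rho(t))\geq 0$ for all $t$. Player~1 \emph{wins}
$\tuple{G,p,w}$ from $q_0$ if, for some $c\in\mathbb{N}$, she has a strategy
whose outcomes from $q_0$ all satisfy both conditions. The \emph{initial credit
problem} is to decide this. The \emph{mean payoff} of a play is
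$\MP(\rho)=\liminf_t \EL(\rho(t))/t$.

\smallskip\noindent{\bf Cycle decomposition.}
Read a path edge by edge, and cut out a simple cycle whenever one is closed.
What remains at any moment is a simple path. Hence the energy level of a prefix
differs by a bounded amount from the total of the cycles cut out so far, and an
edge taken infinitely often lies on infinitely many of these cycles.

\smallskip\noindent{\bf Energy games.}
An \emph{energy game} has weights but no priorities. We use the following
classical result, on which~\cite{CD12} also relies.

\begin{proposition}[\cite{EM79,BFLMS08}]\label{prop:energy}
For every game graph $H$ with integer weights and every state $v$, exactly one
of the following holds.
\begin{enumerate}
\item Player~1 has a memoryless strategy $\sigma$ such that all cycles of
$H_\sigma$ reachable from $v$ have nonnegative weight.
\item Player~2 has a memoryless strategy $\tau$ such that all cycles of $H_\tau$
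reachable from $v$ have negative weight.
\end{enumerate}
\end{proposition}

We say that the corresponding player \emph{wins} the energy game from~$v$. The
first case holds exactly when player~1 can ensure the energy condition with some
credit, and exactly when she can ensure a nonnegative mean payoff.

\section{Reduction to Energy Games}\label{sec:reduction}

Fix an energy parity game $\tuple{G,p,w}$, and let $b=n+1$.

\smallskip\noindent{\bf The layered game.}
The game graph $H$ replaces each $q\in Q$ by a gadget, which consists of
\begin{itemize}
\item states $[q,k]$ for $0\leq k\leq d$, owned by player~2, and
\item states $\tuple{q,k}$ for $0\leq k\leq r(q)$, owned by the owner of $q$.
\end{itemize}
These states have \emph{layer} $k$ and \emph{rank} $r(q)$. The edges and their
weights $u$ are as follows.
\[
\begin{array}{l@{\quad}l@{\quad}l@{\quad}l}
\text{climb} & [q,k]\to[q,k+1] & k<d & u=0\\[2pt]
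\text{exit}  & [q,k]\to\tuple{q,k} & k\leq r(q) & u=0\\[2pt]
\text{reset} & [q,d]\to\tuple{q,r(q)} & &
   u=s_{r(q)}\,W\,b^{\,d+2-r(q)}\\[2pt]
\text{move}  & \tuple{q,k}\to[q',k] & (q,q')\in E &
   u=w(q,q')\,b^{\,d-k}+s_{r(q)}\,b^{\,d-1-r(q)}
\end{array}
\]
Each gadget is acyclic and can be left only by a move. The moves of a path in
$H$ form a path in $G$, its \emph{projection}. By the energy level $\EL$ of a
path in $H$ we mean that of its projection, measured with~$w$. The rank of an
edge is the rank of its source, and the rank of a cycle is the least rank on it.

\begin{example}
Let player~1 own a state $x$ of priority $1$ with a loop of weight $+1$, and a
state $y$ of priority $0$ with a loop of weight $-1$, and add an edge from $x$
to~$y$. From $x$ she can satisfy either condition, but not both. Player~2 wins
in $H$ by always resetting at $x$, which makes the loop at $x$ negative, and by
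staying in layer $0$ once the play has reached $\tuple{y,0}$.
\qed
\end{example}

The first lemma says that player~2 cannot use resets while hiding the least
priority from them.

\begin{lemma}\label{lem:reset}
If a cycle of $H$ (not necessarily simple) has rank $j$ and contains a reset,
then it contains a reset of rank $j$, and its lowest layer is $j$.
\end{lemma}

\begin{proof}
The cycle leaves a gadget of rank $j$ by a move, so its lowest layer $k$ is at
most $j$. It also visits layer $d>j$, so it enters layer $k$ from above. Only a
reset of rank $k$ does this. As $j$ is the least rank on the cycle, $k=j$.
\qed
\end{proof}

The weights were chosen to make the next lemma true.

\begin{lemma}\label{lem:sign}
Let $C$ be a simple cycle of $H$ of rank $j$. If $C$ has no reset and
$\EL(C)\neq 0$, then $u(C)$ has the sign of $\EL(C)$. Otherwise $u(C)$ has
sign~$s_j$. In particular, $u(C)\neq 0$.
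\end{lemma}

\begin{proof}
The cycle has at most $n$ resets, and at most $n$ moves in each layer.

If $C$ has no reset, then it lies in one layer $k\leq j$, and
$u(C)=b^{d-k}\,\EL(C)+\delta$, where $\delta$ is the sum of the second terms in
the weights of its moves. One of these moves has rank $j$, so
\[
\abs{\delta}\leq n\,b^{d-1-k}<b^{d-k}
\qquad\text{and}\qquad
s_j\,\delta\geq b^{d-1-j}-(n-1)\,b^{d-2-j}>0 .
\]
The first inequality settles the case $\EL(C)\neq0$, and the second settles the
case $\EL(C)=0$.

If $C$ has a reset, then by Lemma~\ref{lem:reset} it has one of rank $j$, and it
stays in the layers $k\geq j$. Its resets contribute at least
$W(b^{d+2-j}-(n-1)\,b^{d+1-j})=2W b^{d+1-j}$ to $s_j\,u(C)$. A move in layer $k$
has $\abs{u}\leq 2Wb^{d-k}$, so the total contribution of the moves has absolute
value at most
\[
2Wn\sum_{k=j}^{d-1}b^{d-k}=2W(b^{d+1-j}-b)<2Wb^{d+1-j}.
\]
Hence $s_j\,u(C)>0$.
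\qed
\end{proof}

We pass from cycles to plays, for both players at once.

\begin{lemma}\label{lem:play}
Let $s\in\{+1,-1\}$, and let $\rho$ be an infinite path in a subgraph of $H$
whose simple cycles all have $u$-weight of sign $s$. Let $j$ be the least rank
that $\rho$ visits infinitely often. If $s_j\neq s$, then $\rho$ has finitely
many resets and $s\cdot\EL(\rho(t))\to+\infty$.
\end{lemma}

\begin{proof}
After dropping a prefix, every edge of $\rho$ is taken infinitely often.
Consider the cycle decomposition of $\rho$. Since $s_j\neq s$,
Lemma~\ref{lem:sign} shows that each of its cycles $C$ of rank $j$ has no reset
and satisfies $s\cdot\EL(C)\geq1$.

If $\rho$ had a reset, then Lemma~\ref{lem:reset}, applied to a closed segment
of $\rho$ containing all its edges, would give a reset of rank $j$. That reset
would lie on a cycle of the decomposition of rank $j$, which is impossible. So
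$\rho$ has no reset, and by Lemma~\ref{lem:sign} every cycle $C$ of the
decomposition has $s\cdot\EL(C)\geq0$. Infinitely many of them have rank $j$,
and so $s\cdot\EL(\rho(t))\to+\infty$.
\qed
\end{proof}

\begin{lemma}\label{lem:two}
If player~2 wins $\tuple{H,u}$ from $[q_0,0]$, then he has a strategy in $G$
such that every outcome $\rho$ from $q_0$ violates the parity condition or has
$\EL(\rho(t))\to-\infty$.
\end{lemma}

\begin{proof}
Take $\tau$ from Proposition~\ref{prop:energy}. Player~2 maintains a path of
$H_\tau$ from $[q_0,0]$ that projects to the play so far. He follows $\tau$
through each gadget, plays the move of $\tau$ at his own states, and copies the
move of player~1 at hers. Apply Lemma~\ref{lem:play} with $s=-1$.
\qed
\end{proof}

For the converse, player~1 makes the choices inside the gadgets herself. The
more energy she has, the higher she climbs.

\begin{lemma}\label{lem:one}
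Let $L=(n-1)W$. If player~1 wins $\tuple{H,u}$ from $[q_0,0]$, then she wins
$\tuple{G,p,w}$ from $q_0$ with credit $L$ and memory $dL+1$.
\end{lemma}

\begin{proof}
Take $\sigma$ from Proposition~\ref{prop:energy}, and let $K$ be the part of
$H_\sigma$ reachable from $[q_0,0]$. By Lemma~\ref{lem:sign}, its simple cycles
have positive $u$-weight. Note that $K$ contains all the edges that leave any of
its states $[q,k]$.

\smallskip\noindent\emph{Thresholds.}
For $0\leq k\leq d$, let $E_k$ be the set of edges $(q,q')$ such that the move
$\tuple{q,k}\to[q',k]$ is in $K$. Thus $E_d=\emptyset$. A simple cycle of
$\tuple{Q,E_k}$ is the projection of a simple cycle of $K$ without resets, so it
has $\EL\geq0$ by Lemma~\ref{lem:sign}. Cutting out cycles shows that every path
of $\tuple{Q,E_k}$ has $\EL\geq -L$. Define
\[
\theta_k(q)=kL+\max\{-\EL(\gamma)\mid \gamma
\text{ is a finite path from $q$ in }\tuple{Q,E_k}\},
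\]
where the path without edges is allowed. Then $kL\leq\theta_k(q)\leq(k+1)L$,
and therefore
\begin{gather}
0\leq\theta_0(q)\leq\theta_1(q)\leq\dots\leq\theta_d(q)=dL. \label{eq:mono}
\end{gather}
Prefixing an edge to a path from $q'$ gives
\begin{gather}
\theta_k(q)+w(q,q')\geq\theta_k(q')\quad\text{for all }(q,q')\in E_k.
\label{eq:step}
\end{gather}

\noindent\emph{Strategy.}
Player~1 keeps a counter $e$, initially $L$. After an edge $(q,q')$ she replaces
it by $\min\{e+w(q,q'),\,dL\}$. At a state $q$, let $k$ be the largest index
with $e\geq\theta_k(q)$, and let $m=\min\{k,r(q)\}$. If she owns $q$, she plays
the move that $\sigma$ selects at $\tuple{q,m}$.

\smallskip\noindent\emph{Invariant.}
Along any outcome we build a path in $K$ that projects to it. We keep the
invariant that, when the play arrives at $q$, this path is at a state $[q,\ell]$
with $e\geq\theta_\ell(q)$. This holds initially for $[q_0,0]$. Given the
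invariant, $k$ exists and $k\geq\ell$. If $k\leq r(q)$, the path climbs to layer
$k$ and exits. Otherwise it climbs to layer $d$ and resets. In both cases it
arrives at $\tuple{q,m}$, and $e\geq\theta_m(q)$ by~\eqref{eq:mono}. The next
edge $(q,q')$ of the play is in $E_m$, whoever chooses it, and the path moves to
$[q',m]$. By~\eqref{eq:step} and~\eqref{eq:mono}, the new counter value is at
least $\theta_m(q')$, as required.

\smallskip\noindent\emph{Correctness.}
The counter stays in $\{0,\dots,dL\}$ and never exceeds $L+\EL(\rho(t))$. This
gives the memory bound and the energy condition. Suppose that the parity
condition fails. By Lemma~\ref{lem:play} with $s=+1$, the path in $K$ has
finitely many resets and the energy level tends to $+\infty$. Then $e=dL$
infinitely often, since otherwise $e$ would eventually differ from the energy
level by a constant. But whenever $e=dL$ we have $k=d>r(q)$, and the path
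resets. This is a contradiction.
\qed
\end{proof}

Proposition~\ref{prop:energy} and Lemmas~\ref{lem:two} and~\ref{lem:one}
together prove the following.

\begin{theorem}[Reduction]\label{thm:reduction}
Player~1 wins the energy parity game $\tuple{G,p,w}$ from $q_0$ if and only if
she wins the energy game $\tuple{H,u}$ from $[q_0,0]$.
\end{theorem}

\section{Strategy Complexity of Energy Parity Games}

Lemma~\ref{lem:one} already bounds the memory of player~1. For completeness we
show that player~2 needs none; the later sections do not use this. The argument
is the edge splitting of~\cite{GZ05,Kop06}, which~\cite{CD12} also uses. As
in~\cite{MSTW21}, we apply it to the prefix-independent set $\Omega$ of plays
that satisfy the parity condition and have energy level bounded from below. By
Lemmas~\ref{lem:two} and~\ref{lem:one}, in every game and from every state,
either player~1 wins, and so ensures $\Omega$, or player~2 ensures the
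complement of~$\Omega$.

\begin{lemma}\label{lem:memoryless}
If player~2 can ensure the complement of $\Omega$ from $q_0$, then he can do so
with a memoryless strategy.
\end{lemma}

\begin{proof}
Let $z$ be a state of player~2 with at least two outgoing edges. Split these
edges into two nonempty sets, and let $G_i$ keep only the $i$th set at $z$. It
suffices to show that player~2 still succeeds in $G_1$ or in $G_2$, since we can
repeat this until he has no choice left. Suppose instead that player~1 ensures
$\Omega$ from $q_0$ in both. We show that she ensures it in $G$.

If she cannot ensure $\Omega$ from $z$ in some $G_i$, then her strategy from
$q_0$ in $G_i$ never allows a visit to $z$, and it works in $G$. Otherwise, let
$\sigma_i$ ensure $\Omega$ from $z$ in $G_i$. She plays as in $G_1$ until $z$ is
reached, if ever. The rest of the play is cut into pieces at the visits to $z$,
and a piece has type $i$ if its first edge belongs to $G_i$. During a piece of
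type $i$, she applies $\sigma_i$ to the concatenation of the pieces of type $i$
so far. The play after the first visit to $z$ then interleaves two paths, each
of which is finite or in $\Omega$. Its energy level is the sum of theirs, so it
is bounded from below. Its least recurring priority is the least recurring
priority of one of them, so it is even.
\qed
\end{proof}

\begin{theorem}[Strategy Complexity]\label{thm:strategy}
In every energy parity game:
(1)~from each state where player~1 wins, she wins with credit $(n-1)W$ and
memory $d(n-1)W+1\leq ndW$;
(2)~player~2 has a memoryless strategy that defeats every finite credit from all
the other states.
\end{theorem}

\begin{proof}
Part~(1) is Theorem~\ref{thm:reduction} with Lemma~\ref{lem:one}. For part~(2),
if there are states where player~1 does not win, add a new state of player~1
with an edge to each of them, and apply Lemma~\ref{lem:memoryless} to the new
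state.
\qed
\end{proof}

\section{Computational Complexity of Energy Parity Games}\label{sec:complexity}

\begin{theorem}[Computational Complexity]\label{thm:complexity}
The initial credit problem for energy parity games, with binary weights and any
number of priorities, is in NP~$\cap$~coNP. It is moreover in UP~$\cap$~coUP.
\end{theorem}

\begin{proof}
The game $H$ has at most $(2d+1)n$ states and $O(d\cdot\abs{E})$ edges, and its
weights have $O(d\log b+\log W)$ bits, so it can be built in polynomial time. By
Theorem~\ref{thm:reduction} and Proposition~\ref{prop:energy}, a memoryless
strategy of the winner in $H$ certifies the answer, whether it is yes or no.
Since no simple cycle has weight zero, the certificate is checked by looking for
a reachable negative cycle, for $u$ or for $-u$ respectively, with the
Bellman--Ford algorithm.

Deciding whether player~1 can ensure a nonnegative mean payoff, with binary
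weights, is in UP~$\cap$~coUP~\cite{Jur98}. This class is closed under
polynomial-time many-one reductions, which gives the second claim.
\qed
\end{proof}

\section{Algorithm for Energy Parity Games}

The algorithm builds $\tuple{H,u}$ and solves it. We use the value iteration of
Brim et al.~\cite{BCDGR11}. It solves an energy game with edge set $F$ in
$O(\abs{F}\cdot(M+1))$ arithmetic operations, where $M$ is the sum, over all
states $v$, of $\max(\{0\}\cup\{-u(v,v')\mid (v,v')\in F\})$.

\begin{theorem}[Algorithmic Complexity]\label{thm:algorithm}
The initial credit problem for energy parity games can be solved with
$O(\abs{E}\cdot d\cdot n^{d+2}\cdot W)$ arithmetic operations.
\end{theorem}

\begin{proof}
If $p_0$ is odd, exchange the players in $H$ and negate $u$. No simple cycle has
weight zero, so by Proposition~\ref{prop:energy} this only exchanges the names
of the winner and the loser. In either case, the resets of rank $0$ now have
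positive weight. The other resets contribute at most $nWb^{d+1}$ to $M$, and the
moves contribute at most $2Wn\sum_{k<d}b^{d-k}<2Wb^{d+1}$. Since $d\leq n$, we
have $b^{d+1}\leq4n^{d+1}$. Hence $M=O(n^{d+2}W)$, while
$\abs{F}=O(d\cdot\abs{E})$.
\qed
\end{proof}

Faster algorithms are known~\cite{CHS17,DJL18}. The advantage of the reduction
is that any solver for energy or mean-payoff games can be used unchanged, such
as the quasi-polynomial one announced in~\cite{OAIa}.

\section{Relationship with Mean-payoff Parity Games}

In the \emph{mean-payoff parity game} $\tuple{G,p,w}$, player~1 must ensure the
parity condition together with $\MP(\rho)\geq0$. Other rational thresholds
reduce to $0$ by shifting and scaling the weights. The next theorem is
from~\cite{CD12}, where it is derived from the results of~\cite{CHJ05}. We
obtain it by giving the counter of Lemma~\ref{lem:one} a sparse extra income,
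which plays the role of the ever longer rounds in~\cite{CHJ05,BMOU11}.

\begin{theorem}\label{thm:mpp}
Player~1 wins the mean-payoff parity game $\tuple{G,p,w}$ from $q_0$ if and only
if she wins the energy parity game $\tuple{G,p,w'}$ from $q_0$, where
$w'=(n+1)w+1$.
\end{theorem}

\begin{proof}
Build the layered game for $w'$. In this proof, $\EL$, $\MP$, $W$ and $L$ still
refer to~$w$. If player~2 wins the layered game, then by Lemma~\ref{lem:two} he
ensures that the parity condition fails or that
$(n+1)\EL(\rho(t))+t\to-\infty$. In the latter case $\MP(\rho)<0$.

If player~1 wins it, define $K$ and $E_k$ as in Lemma~\ref{lem:one}. A simple
cycle $C$ of $\tuple{Q,E_k}$ has at most $n$ edges and nonnegative $w'$-weight.
So $\EL(C)>-1$, that is, $\EL(C)\geq0$. We can therefore define the thresholds
and the strategy of Lemma~\ref{lem:one} using~$w$. We make one change: at steps
$1,4,9,\dots$ we add an extra unit to the counter before capping it. This
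preserves the invariant. Hence $L+\sqrt{t}+\EL(\rho(t))\geq0$ for all $t$, and
$\MP(\rho)\geq0$.

If the path in $K$ had finitely many resets, it would eventually stay in one
layer, where the energy level is bounded from below. The extra units would then
bring the counter to $dL$ infinitely often, forcing a reset each time. So there
are infinitely many resets, and Lemma~\ref{lem:play}, applied to the layered
game for $w'$ with $s=+1$, gives the parity condition.
\qed
\end{proof}

Games without priorities are the special case $p=0$. Thus
Theorems~\ref{thm:reduction}, \ref{thm:complexity} and~\ref{thm:mpp} give the
following.

\begin{corollary}\label{cor:equiv}
With binary weights, the initial credit problems for energy games and energy
parity games, and the threshold problems for mean-payoff games and mean-payoff
parity games, are all equivalent under polynomial-time many-one reductions. All
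four are in UP~$\cap$~coUP.
\end{corollary}

\end{document}
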